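# Multi-Fidelity Tree Search with a Few Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity tree search trains for longer as it moves to finer cells, and pays for every run from scratch. Often a cell's run could instead be resumed from a checkpoint of its parent. A checkpoint is as large as the model, so we ask how the optimal simple regret depends on the number $M$ that can be stored. We answer this for linearly convergent training with cost budget $\Lambda$. When the near-optimality dimension $d$ is zero, the minimax regret is $\exp(-\Theta(\Lambda^{M/(M+1)}))$ for small $M$, and it becomes $\exp(-\Theta(\Lambda))$ once $M$ exceeds the number of near-optimal cells per depth. When $d>0$, it is $\Theta((\Lambda/\log^{(M)}\Lambda)^{-1/d})$, where the logarithm is iterated $M$ times. The algorithms are deterministic, the lower bounds allow randomization, and no logarithmic factors separate them.

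## 1. Introduction

Many tuning and design tasks ask for the maximum of a function $f:\mathcal X\to\mathbb R$ whose values are limits of long computations. Stopping a computation early gives a cheap, biased value. An algorithm with budget $\Lambda$ chooses which computations to run and for how long, and then recommends a point $x_\Lambda$. Its *simple regret* is

$$R_\Lambda=f^*-f(x_\Lambda),\qquad f^*=\max_x f(x).$$

Sen, Kandasamy and Shakkottai (2018) approach this problem through a hierarchical partition of $\mathcal X$. Their algorithm MFDOO evaluates a cell of depth $h$ at the fidelity $z_h$ whose bias matches the resolution $\nu\rho^h$ of the cell. For linearly convergent training this costs $\lambda(z_h)=O(h)$, which is their Assumption 2.

Much of this cost can be repetition. If the run for a cell can be resumed from the run for its parent, only a constant amount of new training is needed. But best-first search may return to any leaf, so it would have to store a model for every leaf. With room for only $M$ models, some work must be redone. We determine how much.

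The **main contributions** are as follows.

(i) We give an algorithm that uses $M$ checkpoints and reduces the price per near-optimal cell, in a search to depth $H$, from $O(H)$ to $O(H^{1/M})$ (Theorem 1).

(ii) We find the minimax regret with $M$ checkpoints (Theorems 2 and 3). In the table, $C$ is the near-optimality constant and $\kappa$ is an explicit constant, equal to $1$ when $\rho<1/3$. The first two rows were known (Munos, 2011; Fiegel et al., 2020).

| Reuse | $d=0$ | $d>0$ |
|---|---|---|
| None | $\exp(-\tilde\Theta(\Lambda^{1/2}))$ | $\tilde\Theta(\Lambda^{-1/d})$ |
| Unlimited | $\exp(-\Theta(\Lambda))$ | $\Theta(\Lambda^{-1/d})$ |
| $M$ checkpoints | $\exp(-\Theta((\Lambda/C)^{M/(M+1)}))$ if $M\le C/\kappa$; $\ \exp(-\Theta(\Lambda/C))$ if $M>C$ | $\Theta((\Lambda/\log^{(M)}\Lambda)^{-1/d})$ |

(iii) We show that the exponent $M/(M+1)$ is attainable without knowing the smoothness, the bias or $C$ (Theorem 4).

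## 2. Related Work

Our assumptions come from optimistic optimization (Munos, 2011; Grill et al., 2015) and its multi-fidelity version (Sen et al., 2018). The closest results are those of Fiegel et al. (2020), who prove minimax lower bounds and match them up to logarithms with the parameter-free algorithm Kometo. We borrow their device of defining a hard function by a subtree of near-optimal cells. De Montbrun and Gerchinovitz (2024) study certified algorithms. In these works the price of an evaluation does not depend on earlier evaluations.

Planning has been studied both with free access to every visited state (Hren & Munos, 2008) and with restarts from the initial state (Bubeck & Munos, 2010). Population based training (Jaderberg et al., 2017) tunes schedules by copying among a bounded number of models, which is the intermediate regime considered here.

Overheads of the form $H^{1/M}$ are classical for reversing a single computation with pebbles or checkpoints (Bennett, 1989; Griewank, 1992), and our nested placement of checkpoints comes from there. In our problem the tree is unknown and the algorithm may visit it in any order, so the lower bounds need a different argument. Karp et al. (1986) and Borst et al. (2023) reduce the travel of best-first search by working recursively in subtrees, an idea we also use. Their searcher can walk back up an edge, whereas a training run in general cannot.

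## 3. Problem Setting

We are given a $K$-ary hierarchical partition of $\mathcal X$ into non-empty cells, with $K\ge2$. A cell $v$ has depth $|v|$ and a representative $x_v\in v$. Distances between cells are measured in the tree. Put $\varepsilon_h=\nu\rho^h$, where $\nu>0$ and $0<\rho<1$.

**Stages and Checkpoints:** A *checkpoint* is a stored state attached to a cell. The state of the root is always available and occupies no storage. In one *stage*, the algorithm picks the root or a stored checkpoint, a child $w$ of its cell, and a point $x\in w$. It pays one unit, obtains a checkpoint for $w$, and observes a number $y$ with

$$|y-f(x)|\le\varepsilon_{|w|}.$$

The error is otherwise arbitrary. We say that the stage *visits* $w$.

There are $M$ storage slots. The new checkpoint is written to a slot chosen before the stage, which may be the slot it started from. Checkpoints can be discarded freely, and remembering observed numbers is free.

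Evaluating $x$ from scratch at fidelity $z_h$ takes $h$ stages and one slot. Thus $M=1$ already contains the setting of Sen et al. with $\lambda(z_h)=h$. As in Fiegel et al., the cost is not capped.

**Motivation:** Two situations lead to this model.

*Schedules.* Let $x=(a_1,a_2,\dots)$ select one of $K$ options for each stage, such as an optimizer setting, a data source or a control input. Cells are prefixes. Suppose that, for every schedule, the score after $h$ stages is within $\varepsilon_h/2$ of its limit $f(x)$. Then the bias bound and Assumption 1 below both hold.

*Warm starts.* Let $f(x)=V(x,\theta^*(x))$, where $\theta^*(x)$ minimizes a uniformly smooth and strongly convex loss and $V$ is $1$-Lipschitz in $\theta$. Suppose $\theta^*$ varies by at most $\varepsilon_h$ on cells of depth $h$. A checkpoint for $v$ is any $\theta$ within $\varepsilon_{|v|}$ of $\theta^*(x')$ for some $x'\in v$. It is then within $2\varepsilon_{|v|}$ of $\theta^*(x)$ for all $x\in v$. A stage is a fixed number of gradient steps, enough to contract this distance by $\rho/2$.

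### 3.1. Hierarchical Partitions and Assumptions

**Assumption 1.** *There is a maximizer $x^*$ such that, for every $h$, we have $f\ge f^*-\varepsilon_h$ on the cell $v_h^*$ of depth $h$ containing $x^*$.*

**Definition 1.** *A cell $v$ is near-optimal if $\sup_v f\ge f^*-3\varepsilon_{|v|}$. Let $N_h$ count such cells at depth $h$. The class $\mathcal F(C,d)$ consists of the functions satisfying Assumption 1 and $N_h\le Cg^h$ for all $h$, where $g=\rho^{-d}$.*

The factor $3$ follows Fiegel et al. Set

$$h_0=\left\lfloor\frac{\ln3}{\ln(1/\rho)}\right\rfloor,\qquad \kappa=K^{h_0}.$$

We take $1\le g\le K$ and an integer $C\ge\kappa$. Every cell of depth $h_0$ is near-optimal, so $\mathcal F(C,0)$ is empty for smaller $C$.

**Minimax Regret:** Let $R^*(\Lambda,M)$ be the infimum, over randomized algorithms with $\Lambda$ stages and $M$ slots, of the worst expected regret over $f\in\mathcal F(C,d)$ and admissible errors.

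**Discussion:** Write $y(v)$ for a value observed at $x_v$ on visiting $v$. Our upper bounds use only the following immediate facts:

$$y(v_h^*)\ge f^*-2\varepsilon_h,\qquad\quad y(v)\ge f^*-2\varepsilon_{|v|}\ \Longrightarrow\ f(x_v)\ge f^*-3\varepsilon_{|v|}.\tag{1}$$

In particular, at most $N_h$ cells of depth $h$, including $v_h^*$ itself, score at least as well as $v_h^*$.

## 4. Algorithms

To *walk* from a checkpoint to a descendant is to perform the intervening stages in one additional slot. To *expand* a cell is to walk to each of its children $w$ and record $y(w)$.

### 4.1. Algorithms with Known Parameters

Algorithm 1 selects the most promising leaf, as MFDOO does. It then stays near that leaf long enough to recover the cost of getting there, and applies this rule at up to $M$ nested scales.

The root has index $b=+\infty$. A child $w$ of an expanded cell $v$ receives the index

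$$b(w)=\min\{b(v),\ y(w)+2\varepsilon_{|w|}\}.$$

A leaf of the current tree is *open* if its depth is less than $H$.

**Algorithm 1: Nested optimistic search**

```
Arguments: ν, ρ, M, target depth H ≥ 2
n = ceil(H^(1/M));  k = least integer with n^k ≥ H
loop:
    u = leaf with the largest index b
    if |u| = H: return x_u
    Search(k-1, u), with the root as the caller's checkpoint

Search(0, u):
    expand u from the caller's checkpoint

Search(m, u), m ≥ 1:
    walk from the caller's checkpoint to the ancestor of u
        at depth max(0, |u| - 2n^m); keep it during this call
    repeat n times:
        u' = open leaf of largest index within distance n^m of u
        if there is none: return
        Search(m-1, u')
```

Given a budget, we run $H=2,4,8,\dots$ and return the last completed answer.

When $d>0$, most near-optimal cells lie close to the bottom of the tree, and the checkpoints should be placed there too.

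**Algorithm 2: Beam search.** Start from $\mathcal A_0=\{\text{root}\}$. In round $h=1,\dots,H$, evaluate all children of the cells in $\mathcal A_{h-1}$, and let $\mathcal A_h$ be the best $\lfloor Cg^h\rfloor$ of them (all, if there are fewer). Return the representative of the best cell in $\mathcal A_H$. Storage is managed as follows.

- If $d=0$ and $M>C$, store $\mathcal A_{h-1}$ and evaluate the children in a spare slot. Discard the parents that have no selected child. Then rebuild the selected children, letting the last child of each parent overwrite it.
- If $d>0$, use the integers $h=a_0>a_1>\dots>a_k\ge1$, with $k\le M-1$, specified in Appendix B. Process the children in depth-first order. Slot $i$ holds the ancestor $a_i$ levels above the current child, and is rebuilt from slot $i-1$ only when that ancestor changes. Here slot $0$ means the root. One further slot walks from slot $k$ to the child.

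### 4.2. An Algorithm without Knowledge of the Parameters

Algorithm 3 only compares values at equal depths. Like MFPDOO (Sen et al., 2018), it runs several instances and then validates their answers.

**Algorithm 3: Nested beam search**

```
Arguments: M, Λ.   J = floor(log2 Λ)
for j = 1, ..., J:
    W = 2^j
    n = largest integer ≥ 0 with (K+M) W^M n^(M+1) ≤ Λ/(2j(j+1))
    if n ≥ 1: nominate x_v for the best cell v of Beam(M, root)
evaluate each nominee from scratch for floor(Λ/(2J)) stages
return the best nominee

Beam(0, v):
    expand v from the caller's checkpoint; return its children

Beam(m, v), m ≥ 1:
    walk from the caller's checkpoint to v; keep it during this call
    A = {v}
    repeat n times:
        A = best W cells in the union of Beam(m-1, u) over u in A
    return A
```

## 5. Theoretical Results

We begin with a general bound for Algorithm 1 and then turn to the minimax rates. Upper bounds on regret are proved in Appendices A and B, and lower bounds in Appendices C–E.

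**Theorem 1.** *Under Assumption 1, Algorithm 1 uses at most $M$ slots, has regret at most $3\nu\rho^H$, and costs at most*

$$16M(K+M)\,H^{1/M}\sum_{h=0}^H N_h .$$

**Comparison with MFDOO:** The corresponding cost bound for MFDOO is of order $K\sum_{h\le H}hN_h$. A second slot thus replaces the factor $H$ by $\sqrt H$, and a third by $H^{1/3}$.

This overhead is unavoidable even when each depth has a bounded number of near-optimal cells.

**Theorem 2.** *Let $d=0$ and fix $M$. For all sufficiently large $\Lambda$,*

$$\ln\frac{\nu}{R^*(\Lambda,M)}=\begin{cases}\Theta\big((\Lambda/C)^{M/(M+1)}\big),&M\le C/\kappa,\\[2pt] \Theta(\Lambda/C),&M>C.\end{cases}$$

*The implied constants depend only on $K,\rho,M$.*

For $\rho<1/3$ the two cases are exhaustive. As slots are added, the exponent takes the values $\frac12,\frac23,\dots,\frac{C}{C+1}$ and then jumps to $1$. For $\rho\ge1/3$ we do not determine the exponent in the range $C/\kappa<M\le C$.

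Let $\operatorname{Log}t=\max\{1,\ln t\}$. Write $\operatorname{Log}^{(m)}$ for its $m$-th iterate, with $\operatorname{Log}^{(0)}t=t$.

**Theorem 3.** *Let $d>0$. For all sufficiently large $\Lambda$ and all $M\ge1$,*

$$R^*(\Lambda,M)=\Theta\left(\nu\left(\frac{\Lambda}{\operatorname{Log}^{(M)}\Lambda}\right)^{-1/d}\right).$$

*The implied constants and the threshold on $\Lambda$ depend on $K,\rho,C,d$, but not on $M$.*

Consequently, the unlimited-storage rate is attained exactly when $M\ge\log^*\Lambda-O(1)$. Here $\log^*\Lambda$ is the number of logarithms needed to bring $\Lambda$ down to $1$.

**Theorem 4.** *Algorithm 3 uses at most $M$ slots and $\Lambda$ stages. For $f\in\mathcal F(C,0)$ and large $\Lambda$, its regret is at most $5\nu\rho^{c\Lambda^{M/(M+1)}}$, where $c=c(K,M,C)>0$.*

**Comparison with Kometo:** For linearly convergent training without reuse, Fiegel et al. (2020, Theorem 1) prove the lower bounds $\exp(-O(\sqrt\Lambda))$ for $d=0$ and $\Omega(\Lambda^{-1/d})$ for $d>0$. Two slots suffice to beat the first bound, even with unknown parameters. The case $M=1$ of Theorem 3 sharpens the second to $(\Lambda/\ln\Lambda)^{-1/d}$.

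**Remark 1.** The lower bounds concern checkpoints that can only be advanced, as with schedules. In the strongly convex example, a checkpoint also serves for every ancestor of its cell. Each stage of Algorithm 1 starts at or above the cell last visited, so in that example a single slot realizes Theorem 1 for every $M$.

## 6. Conclusion

We have determined what a stored model is worth in multi-fidelity tree search with linearly convergent training. For $d=0$, each additional checkpoint raises the exponent of the budget, up to a finite threshold. For $d>0$, each one takes another logarithm of the overhead. Our study is theoretical and assumes noiseless observations. The exact threshold for $\rho\ge1/3$, the dependence of the constants in Theorem 2 on $M$, and the noisy case remain open.

## A. Proof of Theorem 1

Put $S=\sum_{h\le H}N_h$. We have $2\le n\le2H^{1/M}$, $1\le k\le M$, and $n^{k-1}<H\le S$.

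**Feasibility.** Suppose Search$(m,u)$ selects $u'$. The deepest common ancestor of $u$ and $u'$ has depth at least $|u|-n^m$, so the caller's checkpoint is at or above $u'$. Moreover,

$$|u'|-2n^{m-1}\ge|u|-2n^m .$$

Hence any checkpoint requested by the subcall is at or below the caller's, at distance at most $3n^m$. Levels $1,\dots,k-1$ hold one slot each, and level $0$ uses one more.

**Cost of a call.** Let $c_m$ be the largest cost of a level-$m$ call, including its initial walk. Then $c_0\le K(3n+1)\le4Kn$ and $c_m\le3n^{m+1}+nc_{m-1}$. These bounds also cover top-level calls, since $H\le n^k$. Therefore

$$c_m\le(4K+3m)n^{m+1}.\tag{2}$$

**Correctness.** Call a generated cell *good* if its index is at least $f^*$. By (1), good cells are near-optimal, and every generated cell containing $x^*$ is good. Indices do not increase along paths. So the good cells form a subtree of size at most $S$, and the best leaf is always good.

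Each top-level call expands a cell of depth less than $H$, so the algorithm terminates. Its regret is at most $3\varepsilon_H$ by (1).

**Exhausted balls.** We claim that if a ball around a generated cell $u$ contains no good open leaf, it never contains one later. Suppose $w$ is such a later leaf. Let $w'$ be the present leaf at or above $w$. It is good and open. It is not a proper ancestor of $u$, because those have been expanded. Thus $w'$ lies on the path from $u$ to $w$, inside the ball, which is a contradiction.

**Counting calls.** Call Search$(m,u)$ good if $u$ is good, and let $q_m$ be the number of good calls at level $m$. Each cell is expanded at most once, so $q_0\le S$.

For $m\ge1$, call a good call *closing* if its ball contains no good open leaf when it returns. By the claim, a good call that is not closing makes $n$ good subcalls.

Calls at the same level do not overlap in time. The claim therefore also shows that the centers of closing calls at level $m$ are more than $n^m$ apart. Their balls of radius $\lfloor n^m/2\rfloor$ are disjoint. If there are at least two centers, each of these balls contains at least $n^m/2$ good cells, on the path towards another center. So there are at most $2S/n^m$ closing calls. This also holds for a single center, because $n^m\le S$. Hence

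$$q_m\le\frac{q_{m-1}}n+\frac{2S}{n^m},\qquad\text{which gives}\qquad q_m\le\frac{(2m+1)S}{n^m}.$$

Every top-level call is good. By (2), the total cost is at most

$$q_{k-1}c_{k-1}\le(2k-1)(4K+3k-3)\,nS\le16M(K+M)H^{1/M}S.\qquad\blacksquare$$

## B. The Remaining Upper Bounds

**Theorem 2.** For $d=0$ we have $S\le2CH$. The runs of Algorithm 1 with targets $2,4,\dots,H$ cost at most $64M(K+M)CH^{1+1/M}$ in total. The last completed target is therefore $\Omega((\Lambda/C)^{M/(M+1)})$.

In Algorithm 2, (1) and induction give $v_h^*\in\mathcal A_h$, so its regret is at most $3\varepsilon_H$. If $d=0$ and $M>C$, a round costs at most $(K+1)C$. During rebuilding, each stored cell is a selected child or the parent of a selected child not yet built, so $C$ slots suffice for that step. Take $H=\lfloor\Lambda/((K+1)C)\rfloor$. $\blacksquare$

**Theorem 3.** Choose $a=a(g)\ge2$ so large that

$$\lceil2\log_g t\rceil\le t/2\quad(t>a),\qquad \lceil2\log_g(at)\rceil\le a\operatorname{Log}t\quad(t\ge1).$$

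In round $h$, set $a_0=h$ and $a_i=\lceil2\log_g a_{i-1}\rceil$. Stop at the first index $k$ with $a_k\le a$ or $k=M-1$. Induction gives $a_i\le a\operatorname{Log}^{(i)}h$, so in either case $a_k\le a\operatorname{Log}^{(M-1)}h$.

Slot $i$ is rebuilt at most $|\mathcal A_{h-a_i}|\le Cg^h/a_{i-1}^2$ times, each at cost at most $a_{i-1}$. The numbers $a_0,\dots,a_{k-1}$ exceed $2$ and at least halve at each step, so their reciprocals sum to at most $1$. The round therefore costs at most $Cg^h+KCg^ha_k$. Summing over rounds, the cost is $O(\Psi(H))$, where

$$\Psi(H)=g^H\operatorname{Log}^{(M-1)}H .$$

It remains to invert $\Psi$. For $s,t\ge1$ we have $\operatorname{Log}(st)\le s\operatorname{Log}t$, and the same inequality follows for every iterate. Fix $c>0$, and let $H$ be the least positive integer with $\Psi(H)>c\Lambda$. For large $\Lambda$ we have $\Psi(H)\le2g\Psi(H-1)$, so $\Psi(H)=\Theta(\Lambda)$. Since $g^H\le\Psi(H)\le Hg^H$, also $H=\Theta(\ln\Lambda)$. Thus

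$$g^H=\Theta\big(\Lambda/\operatorname{Log}^{(M)}\Lambda\big),\quad\text{uniformly in }M.\tag{3}$$

For small enough $c$, depth $H-1$ is affordable. Since $\rho^H=(g^H)^{-1/d}$, the bound follows. $\blacksquare$

**Theorem 4.** Beam$(m,v)$ returns cells $n^m$ levels below $v$. Its cost $e_m$, including its initial walk, satisfies $e_0\le Kn$ and $e_m\le n^{m+1}+nWe_{m-1}$. Hence $e_M\le(K+M)W^Mn^{M+1}$. Search and validation each cost at most $\Lambda/2$. The top call holds the root, so $M$ slots suffice.

Let $j\ge1$ be least with $W=2^j\ge C$. By (1), no selection in this instance discards a cell containing $x^*$. Its nominee therefore has regret at most $3\varepsilon_{n^M}$, where $n=\Theta(\Lambda^{1/(M+1)})$. Validation adds at most $2\varepsilon_{\lfloor\Lambda/(2J)\rfloor}$, which is at most $2\varepsilon_{n^M}$ for large $\Lambda$. $\blacksquare$

## C. Tools for the Lower Bounds

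A *maze* of length $H$ is a random subtree that contains the root, has height $H$, and has exactly one cell at depth $H$, its *exit*. Its cells are *live* and all other cells are *dead*. Its *width* is the largest number of live cells at any one depth. An *explorer* performs stages and learns only whether each visited cell is live. It may randomize and may stop at any time.

**Lemma 1.** *Suppose a maze of length $H$ has at most $Cg^h/\kappa$ live cells at each depth $h$. Suppose every explorer with $M$ slots and $\Lambda$ stages visits its exit with probability at most $1/2$. Then $R^*(\Lambda,M)\ge\nu\rho^H/4$.*

*Proof.* Choose a uniformly random child $w$ of the exit. Declare live $w$ and all deeper cells containing $x_w$. Let $D(x)\le\infty$ be the supremum of the depths of live cells containing $x$. Define

$$f(x)=-\nu\rho^{D(x)},\qquad f_{z_h}(x)=\begin{cases}0,&D(x)\ge h,\\ f(x),&D(x)<h.\end{cases}$$

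Then $f^*=0$, Assumption 1 holds at $x_w$, and $|f_{z_h}-f|\le\varepsilon_h$. A near-optimal cell of depth $h$ has a live ancestor at depth $\max\{0,h-h_0\}$, possibly itself. Hence $N_h\le Cg^h$.

Answer each stage at depth $h$ by $f_{z_h}$. The answer is determined by which cells are live on the path to the visited cell, and that path has already been visited. So any optimization algorithm is an explorer.

If it misses the exit, its run does not depend on $w$, and its output lies outside $w$ with conditional probability at least $1/2$. Every point outside $w$ has regret at least $\nu\rho^H$. The expected regret is thus at least $\nu\rho^H/4$ on average over instances, and hence on some instance. $\blacksquare$

Consider a run that never holds more than $m$ checkpoints strictly below a cell $r$. It *commits* to a proper descendant $w$ of $r$ when it holds $m$ checkpoints at or below $w$.

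**Lemma 2.** *Suppose the run commits to $q$ pairwise disjoint cells, each at least $T$ levels below $r$. Then at least $qT$ of its stages visit cells between $1$ and $T$ levels below $r$.*

*Proof.* Order the cells $w_1,\dots,w_q$ by their first commitment times. At the commitment to $w_{i-1}$, every checkpoint strictly below $r$ lies in $w_{i-1}$, and none of these can be advanced into $w_i$. Before committing to $w_i$, the run must therefore perform every stage on the path from $r$ to $w_i$. The same holds before the first commitment. These $q$ time intervals are disjoint. $\blacksquare$

## D. The Lower Bound in Theorem 2

The construction presents a dilemma. Keeping a checkpoint outside the current branch leaves too few slots to explore that branch cheaply. Using all slots inside it forces a restart if the branch is wrong.

Call a maze **$(m,T)$-hard** if every explorer with $m$ slots satisfies

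$$\mathbb E[\text{number of stages}]\ge T\cdot\mathbb P(\text{the exit is visited}).$$

A path of length $T$ is $(m,T)$-hard for every $m$.

**Simulation principle.** Suppose an independent copy of an $(m,T)$-hard maze is rooted at a cell $w$ of a larger construction, which may relabel its exit and continue below it. Stop an explorer of the larger construction on visiting that exit, or earlier, so that it never holds more than $m$ checkpoints strictly below $w$. Condition on all randomness of the construction outside the copy. The stages strictly below $w$ then form an explorer of the copy, because all other observations can be simulated. Their expected number is thus at least $T$ times the probability that the stopped run visits the exit.

In particular, attaching a path before or after a maze preserves hardness.

**Blocks.** Let $G_1,\dots,G_B$ be mazes of a common length $\ell\ge0$, where $B\ge2$. Fix $B$ cells $w_1,\dots,w_B$ at depth $\lceil\log_KB\rceil$, and make their ancestors live. Root an independent copy of $G_i$ at $w_i$, and call it *branch $i$*. Choose a uniformly random winning branch, and declare the exits of the other branches dead. The resulting *block* is a maze of length $\ell+\lceil\log_KB\rceil$.

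**Lemma 3.** *Let $T$ and $J$ be positive integers.*

*(a) Suppose $m=1$, or every $G_i$ is $(m-1,T)$-hard. Then a path of length $T$ followed by $J$ independent blocks is $(m,\,J(B-1)T/2)$-hard.*

*(b) If every $G_i$ is $(m,T)$-hard, a single block is $(m,\,(B-1)T/2)$-hard.*

*Proof.* (a) Fix an explorer with $m$ slots, and let $p$ be its probability of visiting the final exit. A branch is *probed* at the first stage that commits to its root or visits its exit. It is *crossed* if that stage visits the exit without committing.

*Step 1: many losing branches are probed.* Fix a block. Condition on the explorer's random choices and on all randomness of the construction except this block's winner. Consider the hypothetical run in which all $B$ exits, and everything below them, are dead. Suppose it probes $q$ branches.

If the winner is the $t$-th of these, the real run agrees with the hypothetical one until that probe, and so probes at least $t-1$ losers. If the winner is not among them, the two runs agree throughout. Then $q$ losers are probed and the block's exit is missed.

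The conditional probability of visiting the block's exit is therefore at most $q/B$. The conditional expected number of probed losers is at least

$$\frac1B\left(\frac{q(q-1)}2+(B-q)q\right)=\frac qB\left(B-\frac{q+1}2\right)\ge\frac qB\cdot\frac{B-1}2 .$$

Averaging and summing over the blocks gives

$$\mathbb E[\text{number of probed losing branches}]\ge J(B-1)p/2.\tag{4}$$

*Step 2: commitments.* The roots of losing branches, across all blocks, are pairwise disjoint cells of depth greater than $T$. By Lemma 2, the number of stages at depths $1,\dots,T$ is at least $T$ times the number of losing branches to which the run commits.

*Step 3: crossings.* If $m=1$, entering a branch is a commitment, so there are no crossings. Otherwise, fix a branch. Stop the run on visiting its exit, or just before committing to its root, whichever comes first. The simulation principle applies with $m-1$ slots. The expected number of stages strictly below the branch's root, up to the stop, is at least $T\,\mathbb P(\text{the branch is crossed})$.

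These sets of stages are disjoint for different branches, because later blocks can be entered only after the winning exit has been visited. They also lie deeper than the stages counted in Step 2.

Every probed branch is committed to or crossed. The expected cost is therefore at least $T$ times the left side of (4), which proves (a).

(b) Regard the explorer as having $m+1$ slots. It never commits, so every probed branch is crossed. Steps 1 and 3 with $J=1$ give the result, and the initial path is not needed. $\blacksquare$

**Lemma 4.** *For all positive integers $m,n$ there is an $(m,n^{m+1})$-hard maze $G^{(m)}$ of width at most $m$ and length $\ell_m\le(4^m-1)n^m$.*

*Proof.* For $m=1$, apply Lemma 3(a) with $B=2$, $\ell=0$, $T=n$ and $J=2n$. Each block has one live child, so the width is $1$. The length is $3n$ and the hardness is $n^2$.

For $m\ge2$, let $G_1$ be $G^{(m-1)}$ followed by a path of length $\ell_{m-1}$. Let $G_2$ consist of the same two pieces in the opposite order. Both are $(m-1,n^m)$-hard. At every depth one of them has a single live cell, so their block has width at most $m$.

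Apply Lemma 3(a) with $B=2$, $T=n^m$ and $J=2n$. The hardness is $n^{m+1}$, and

$$\ell_m=n^m+2n(1+2\ell_{m-1})\le(4^m-3)n^m+2n\le(4^m-1)n^m.\qquad\blacksquare$$

**Completion of the proof.** Suppose $M\le C/\kappa$. Put

$$B=\left\lfloor\frac C{\kappa M}\right\rfloor,\qquad n=\left\lceil\left(\frac{16\kappa M\Lambda}C\right)^{1/(M+1)}\right\rceil .$$

Use a block of $B$ copies of $G^{(M)}$, or $G^{(M)}$ itself if $B=1$. Its width is at most $C/\kappa$. By Lemmas 3(b) and 4, its hardness for $M$ slots is at least

$$\frac{Bn^{M+1}}4\ge\frac{Cn^{M+1}}{8\kappa M}\ge2\Lambda .$$

An explorer with $\Lambda$ stages therefore visits the exit with probability at most $1/2$. For large $\Lambda$, the length is at most $(4n)^M+\lceil\log_KC\rceil=O((\Lambda/C)^{M/(M+1)})$. Lemma 1 gives the first case of the theorem.

For the second case, use in the same way $B=\lfloor C/\kappa\rfloor$ paths of length $\lceil16\kappa\Lambda/C\rceil$. The resulting maze has width at most $C/\kappa$ and length $O(\Lambda/C)$, and it is $(M,2\Lambda)$-hard for every $M$. Lemma 1 applies again. $\blacksquare$

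## E. The Lower Bound in Theorem 3

Put $A=8\ln K$.

**Lemma 5.** *Suppose a run never holds more than $m$ checkpoints strictly below a cell $r$, and visits $q$ distinct cells exactly $h\ge1$ levels below $r$. For every real $t$ with $1\le t\le Ah$, at least $q\operatorname{Log}^{(m-1)}(t)/A$ of its stages visit cells strictly below $r$.*

*Proof.* Call the $q$ cells *targets*. We use induction on $m$. If $m=1$, each visit to a target is a commitment, and Lemma 2 gives $qh\ge qt/A$ stages.

Let $m\ge2$. If $\operatorname{Log}t\le A$, the claim follows because each target needs a stage. Otherwise $\ln t>A\ge2\ln A$, so $\ln h\ge\frac12\ln t$. Hence

$$j:=\left\lfloor\tfrac12\log_Kh\right\rfloor\ge\frac{2\ln t}A-1\ge\frac{\operatorname{Log}t}A>1 .$$

Group the targets by their ancestor $w$ lying $h-j$ levels below $r$. Each group has at most $K^j$ targets.

Consider first the groups for which the run commits to $w$. Lemma 2 supplies $h-j$ stages per group, all within $h-j$ levels of $r$. Since $h\ge K^{2j}$, the number of stages per target is at least

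$$\frac{h-j}{K^j}\ge K^j-1\ge j\ge\frac{\operatorname{Log}^{(m-1)}t}A .$$

In every other group, at most $m-1$ checkpoints ever lie below $w$. Apply the induction hypothesis at $w$, with $j$ in place of $h$ and $\operatorname{Log}t$ in place of $t$. It supplies $\operatorname{Log}^{(m-1)}(t)/A$ stages per target, all strictly below $w$. No stage is counted twice. $\blacksquare$

**Completion of the proof.** Let $H$ be the least positive integer with $\Psi(H)>2KA\Lambda$. Fix a subtree with

$$Q_h=K^{\lfloor h\log_Kg\rfloor}\in[g^h/K,\ g^h]$$

cells at each depth $h\le H$. It exists because $Q_{h+1}/Q_h\in\{1,K\}$. Choose one of its $Q_H$ deepest cells uniformly as the exit, and declare the other deepest cells dead. Since $C\ge\kappa$, this maze meets the size condition of Lemma 1.

Fix an explorer's random choices, and consider the run in which all $Q_H$ candidates are dead. By Lemma 5 with $t=h=H$, it visits at most

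$$\frac{A\Lambda}{\operatorname{Log}^{(M-1)}H}\le\frac{g^H}{2K}\le\frac{Q_H}2$$

of them. The real run agrees with this one until it visits the exit, so it finds the exit with probability at most $1/2$. Lemma 1 and (3) give

$$R^*(\Lambda,M)\ge\frac\nu4\,(g^H)^{-1/d}=\Omega\left(\nu\left(\frac{\Lambda}{\operatorname{Log}^{(M)}\Lambda}\right)^{-1/d}\right).\qquad\blacksquare$$
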